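# Gradient Flow Aligns Neural Networks of Any Depth with the Teacher Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a network trained with cross-entropy discard the input directions that its teacher ignores? For a linear teacher, this asks whether the neurons cluster. We prove that population gradient flow discards these directions at any depth, for linear and nonlinear teachers, without weight decay or small initialization. Suppose the classes are separated and the data satisfy a regularity condition. Once the loss falls below an explicit threshold, the first layer aligns with the teacher subspace. From depth three on, its irrelevant part stays bounded while the rest diverges. Wide deep ReLU networks with standard initialization reach the threshold. For linear teachers without a margin, we prove alignment under smooth densities with no symmetry: for two layers whenever the loss tends to zero, and at any depth whenever the network converges in direction to a correct classifier. Finally, on large finite samples, two-layer Leaky ReLU networks reach the Perfect Agreement Regime from initializations of any given scale.

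## 1 Introduction

Trained neural networks are often far simpler than their architecture allows. Sarussi, Brutzkus and Globerson (2021) studied a basic instance, a two-layer Leaky ReLU network learning from a linear teacher. They observed that the neurons gather in two clusters, and proved that this makes the decision boundary linear. Their proof of clustering assumes that neurons with the same output sign eventually agree on every training point. They left open how to weaken this assumption and how to treat nonlinear teachers.

These problems have a common form. A teacher reads its input through a subspace, which is a line if the teacher is linear. Clustering around that line means that the student's first layer reads the same subspace. For a network of any depth, this raises two questions:

- **The Fitting Question:** Does gradient flow fit the whole data distribution?
- **The Alignment Question:** A network can fit the whole distribution while using directions that the teacher ignores. Does gradient flow remove them?

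We obtain the following answers.

**The Fitting Question:** For separated classes, we give a loss threshold below which the network keeps a positive normalized margin. Wide deep ReLU networks reach it from He initialization. For linear teachers without a margin, we prove global convergence of two-layer networks, including plain ReLU networks, at any initialization scale.

**The Alignment Question:** This is our main subject.

**(1)** After the threshold, the first layer aligns with the teacher subspace, at every depth and width (Theorem 5.1). If the teacher is linear, every limit network has the teacher's decision boundary and layers of rank at most two.

**(2)** For linear teachers without a margin, alignment follows from successful learning, even under asymmetric and correlated inputs (Theorem 5.2).

**(3)** In the model of Sarussi et al., the agreement assumption holds on large samples from our distributions with a margin (Theorem 6.1).

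The proofs start from one observation. Rescaling part of the input in a way that preserves labels is the same as rescaling part of the first layer. A change of variables then bounds the growth of that part of the layer in terms of the loss, whatever the later layers compute.

## 2 Related Work

For linearly separable data, Brutzkus et al. (2018), Sarussi et al. (2021) and Frei et al. (2021) proved optimization or generalization guarantees for two-layer Leaky ReLU networks of any width. Clustering is known from small initialization on symmetric data (Lyu et al., 2021) and on orthogonally separable data (Phuong & Lampert, 2021; Min et al., 2024). It is known from any initialization on nearly orthogonal data, where the dimension far exceeds the sample size (Frei et al., 2023). Pellegrini & Biroli (2020) give a mean-field analysis for spherically symmetric inputs. Tinaz et al. (2026) and Tsikouras et al. (2026) analyze neurons that align while the network is still small. All these works concern two layers.

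For low-dimensional teachers, Paccolat et al. (2021) observed that shallow networks compress irrelevant directions and explained this by scaling arguments. Mousavi-Hosseini et al. (2023) proved convergence to the teacher subspace for two layers, Gaussian inputs and weight decay. Their use of Stein's lemma is the closest precursor of our changes of variables. Chizat & Bach (2020) obtain adaptivity to subspaces for infinitely wide two-layer networks. Beneventano et al. (2024) attribute the removal of irrelevant first-layer weights to SGD noise or explicit regularization. Our mechanism uses neither.

For deep networks, Ji & Telgarsky (2019) proved layer alignment with linear activations, and Kumar & Haupt (2024) study the early phase after small initialization. Lyu & Li (2020) and Ji & Telgarsky (2020a) prove convergence to KKT points on finite samples, but such points can be nonlinear even for linear teachers (Lyu et al., 2021). To our knowledge, convergence to the teacher subspace has not been proved before for unregularized, end-to-end training of deep nonlinear networks.

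Theorem 4.1 adapts known ideas: the smoothed margin of Lyu & Li (2020), the comparator argument of Ji & Telgarsky (2020b), and the use of the last layer's gradient as in Nguyen (2021).

## 3 Preliminaries

**Notations:** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\hat\theta=\theta/\|\theta\|$. Positive constants $c,C$ may change between lines and do not depend on time.

**Data Generating Distribution:** Let $(x,y)\in\mathbb R^d\times\{\pm1\}$, where $d\ge2$ and both labels occur. Let $\Pi$ be the orthogonal projection onto the teacher subspace, and $\Pi^\perp=I-\Pi$. A *linear teacher* has $y=\operatorname{sign}(x_1)$, where $x_1=w^*\cdot x$, $\|w^*\|=1$ and $\Pi=w^*w^{*\top}$. It has *margin* $\gamma$ if $|x_1|\ge\gamma$ almost surely. We consider two separate settings.

**Assumption 3.1 (bounded data).** We have $\|x\|\le1$, and there are $K,c_0>0$ such that:

(a) $\mathbb E f(\Pi x+\lambda\Pi^\perp x,y)\le\lambda^{-K}\,\mathbb E f(x,y)$ for all measurable $f\ge0$ and all $0<\lambda\le1$.

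(b) $\mathbb P(y=y_0,\ \|x-x_0\|\le\varepsilon)\ge c_0\varepsilon^d$ for all $(x_0,y_0)$ in the support and all $0<\varepsilon\le1$.

Part (a) says that slightly shrinking the irrelevant coordinates gives examples that are not much less likely.

For example, let $\Omega$ be a finite union of disjoint convex bodies in the unit ball of the teacher subspace, each carrying one label. Let $x$ have any positive Lipschitz density on $\{\|x\|\le1,\ \Pi x\in\Omega\}$. Then (a) follows by a change of variables and (b) by convexity. This covers halfspaces, their intersections and their parities, with a thin slab removed around each hyperplane.

**Assumption 3.2 (no margin).** The teacher is linear, and $x$ has a positive $C^1$ density $p$ with
$$|w^*\cdot\nabla\log p(x)|\le C(1+\|x\|),\qquad p(x)\le C(1+\|x\|)^{-d-4}.$$

Every finite mixture of nondegenerate Gaussians qualifies.

**Network Architecture:** Let $\sigma(z)=\max\{z,\alpha z\}$ with $0\le\alpha<1$. For $D\ge2$ and arbitrary widths, define
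$$N_\theta(x)=W_D\,\sigma(W_{D-1}\cdots\sigma(W_1x)),\qquad\theta=(W_1,\dots,W_D).$$
We use $D=1$ for the two-layer network $v\cdot\sigma(W_1x)$ with fixed $v\ne0$ and $\theta=W_1$. Thus $D$ counts the trained layers. Write $W=W_1$, with rows $w_j$, and write $v=W_2$ when $D=2$.

Let $\rho=\|\theta\|$. The network is $\Lambda$-Lipschitz in $x$, where $\Lambda=\kappa\rho^D$, with $\kappa=\|v\|$ if $D=1$ and $\kappa=1$ otherwise. Under Assumption 3.1, a first-layer bias can be included as a constant input coordinate in the teacher subspace.

**Training Loss:** Let $q=yN_\theta(x)$ and $\ell(q)=\log(1+e^{-q})$. The population loss is $L(\theta)=\mathbb E\,\ell(q)$. Under Assumption 3.1, $q_{\min}$ denotes the minimum of $q$ over the support.

**Optimization Algorithm:** A gradient flow is a locally absolutely continuous curve with $\theta_t'\in-\partial^\circ L(\theta_t)$ for almost every $t$, where $\partial^\circ$ is the Clarke subdifferential. Our results hold for every such curve. A *limit network* is $N_{\bar\theta}$ for a limit point $\bar\theta$ of $\hat\theta_t$.

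## 4 Risk Convergence

Late-phase analyses on $n$ points assume a loss below about $1/n$. For a distribution, we replace $n$ by the order of a covering number at scale $1/\Lambda$.

**Definition 4.1.** Under Assumption 3.1, the flow *reaches the late phase* if at some time $t_0$,
$$L<c_1(1+\Lambda)^{-d},\qquad c_1=\tfrac12c_0e^{-d-2}.$$

The condition does not require any alignment. It holds at all large multiples of any $\theta$ with $q_{\min}>0$.

**Theorem 4.1.** *Let Assumption 3.1 hold.*

1. *If the flow reaches the late phase, then $L\to0$ and $\rho\to\infty$, and there is $\gamma_0>0$ with $q_{\min}\ge\gamma_0\rho^D$ for all $t\ge t_0$.*
2. *If $D=1$, $\alpha>0$ and the teacher is linear with positive margin, every flow reaches the late phase.*
3. *Let $D\ge3$ and $\alpha=0$, and let all hidden layers have width $m$. Draw the initial weights independently from $\mathcal N(0,2/\text{fan-in})$. Suppose the support excludes $x=0$ and no ray from the origin meets the supports of both classes. With probability tending to one as $m\to\infty$, every flow from this initialization reaches the late phase.*

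Without a margin, no network can keep $q$ bounded away from zero. Two-layer networks nevertheless converge globally.

**Theorem 4.2.** *Let Assumption 3.2 hold and $D\in\{1,2\}$. Each of the following implies $L\to0$.*

1. *At some time, $L<\min\{\mathbb P(y=1),\mathbb P(y=-1)\}\log2$.*
2. *We have $\alpha>0$, and either $D=1$ or some neuron has $|v_j|>\|w_j\|$ initially.*
3. *Initially, one neuron has $v_j>0$ and $w_j\cdot w^*>0$, and another has $v_j<0$ and $w_j\cdot w^*<0$. If $D=2$, both also have $|v_j|\ge\|w_j\|$.*

For $D=1$ with $k$ neurons of each sign, centered Gaussian initialization of any scale satisfies condition 3 with probability at least $1-2^{1-k}$.

The proof uses the observation of Brutzkus et al. (2018) that all examples push $w_j\cdot w^*$ in the same direction. Hence a small gradient in $\theta$ forces the loss to be nearly constant in $x$ on each class. By homogeneity, that constant is $0$ or $\log2$, and each of the three conditions excludes $\log2$. Full proofs of all results are in the supplementary material.

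## 5 Weight Clustering and the Teacher Subspace

### 5.1 Separated Classes

Our main result holds at every depth and width, and does not restrict the form of the teacher.

**Theorem 5.1.** *Let Assumption 3.1 hold, and suppose the flow reaches the late phase. Then $\|W_t\Pi\|^2\sim\rho_t^2/D\to\infty$, while*
$$\|W_t\Pi^\perp\|^2=\begin{cases}O(\rho_t)&D=1,\\O(\log\rho_t)&D=2,\\O(1)&D\ge3.\end{cases}$$
*In particular, every limit network satisfies $N_{\bar\theta}(x)=N_{\bar\theta}(\Pi x)$ for all $x\in\mathbb R^d$.*

To see why, note that by Assumption 3.1(a), shrinking $W\Pi^\perp$ can raise the loss only at a rate proportional to $L$. So $\|W\Pi^\perp\|^2$ grows at rate at most $2KL$. The full squared norm grows at a rate of order at least $q_{\min}L$, and $q_{\min}\to\infty$.

Theorem 4.1 removes the hypothesis on the trajectory.

**Corollary 5.1.** *In the setting of Theorem 4.1(3), with probability tending to one as $m\to\infty$, we have $\sup_t\|W_t\Pi^\perp\|<\infty$ and $\|W_t\Pi\|\to\infty$.*

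Thus a wide ReLU network with standard initialization eventually finds the teacher subspace, although it first fits the data while barely moving. It also becomes robust outside the support. Adding $z$ with $\Pi z=0$ changes the output by at most $C\rho_t^{D-1}\|z\|$, so predictions remain correct for $\|z\|\le c\rho_t$.

For linear teachers we obtain a nonlinear counterpart of the layer alignment of Ji & Telgarsky (2019).

**Corollary 5.2.** *In Theorem 5.1, let the teacher be linear. In every limit network, the first layer has rank one with rows parallel to $w^*$, and every other layer has rank at most two. Moreover, $\operatorname{sign}N_{\bar\theta}(x)=\operatorname{sign}(w^*\cdot x)$ for all $x\in\mathbb R^d$.*

### 5.2 Linear Teachers without a Margin

When the classes touch, there is no diverging margin to separate the two growth rates. Alignment then occurs for a different reason, which needs no analogue of Assumption 3.1(a).

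**Theorem 5.2.** *Let Assumption 3.2 hold.*

1. *Let $D$ be arbitrary. Suppose $\theta_t\ne0$ for large $t$, and every limit network has $yN_{\bar\theta}(x)>0$ whenever $x_1\ne0$. Then $\rho_t\to\infty$ and $\liminf_t\|W_t\Pi^\perp\|/\|W_t\|=0$. In particular, if $\hat\theta_t$ converges, the first layer of its limit has rank one with rows parallel to $w^*$.*
2. *If $D\in\{1,2\}$ and $L\to0$, then $\|W_t\Pi^\perp\|/\|W_t\|\to0$. If $D=1$ and $\alpha>0$, then from every initialization, $\hat w_j\to\operatorname{sign}(v_j)w^*$ for every $j$ with $v_j\ne0$.*

Sarussi et al. showed that clustering implies a linear boundary. Part 1 is a converse for the limits of gradient flow, at any depth.

The proof compares two bounds in the clock $s=1+\int_0^tL$. A $\Lambda$-Lipschitz network has loss at least $c/(1+\Lambda)$. Since moving the weights lowers the loss, this limits their speed: on average over $\log s$, the ratio $\|W\|^2/s$ is at most $2$. On the other hand, if the loss concentrates near the teacher's hyperplane, rescaling $x_1$ gives $\|W\Pi\|^2/s\to2$. The constants coincide, so the teacher's direction accounts for all the growth.

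## 6 On Convergence to Perfect Agreement with Finite Samples

We return to the model of Sarussi et al. Here $D=1$, $\alpha>0$, and $v$ has $k$ entries equal to $v_0>0$ and $k$ equal to $-v_0$. The flow minimizes the average loss $L_S$ on a sample $S$ of $n$ independent points. The network is in the *Perfect Agreement Regime* $\mathrm{PAR}(\beta)$ if $y\operatorname{sign}(v_j)\,\hat w_j\cdot x\ge\beta$ for all $j$ and all $(x,y)\in S$.

**Theorem 6.1.** *Let Assumption 3.1 hold for a linear teacher with positive margin. For all $R,\delta>0$ there is $n_0$ such that, for $n\ge n_0$, the following holds with probability at least $1-\delta$. Every gradient flow of $L_S$ with initial norm at most $R$ enters $\mathrm{PAR}(\beta)$ for some $\beta>0$ and stays there. It converges in direction to $(w,\dots,w,u,\dots,u)$, where $(w,u)$ solves*
$$\min\ \|w\|^2+\|u\|^2\quad\text{s.t.}\quad\begin{cases}(w-\alpha u)\cdot x\ge1&(x,1)\in S,\\(u-\alpha w)\cdot x\ge1&(x,-1)\in S.\end{cases}$$
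*The limiting classifier is $\operatorname{sign}((w-u)\cdot x)$.*

This program is due to Sarussi et al. Their Theorem 6.2 derives it assuming eventual agreement, a sufficiently large margin along the trajectory, and an approximately symmetric sample. We replace all three by an assumption on the distribution. The proof uses Theorem 5.1 to bring the flow into a region that it cannot leave.

## 7 Conclusions

With continuously distributed data, cross-entropy training alone can align a deep network with its teacher's subspace. Weight clustering for linear teachers is the one-dimensional case of this effect.

The results are asymptotic and concern gradient flow. Alignment can be very slow, and we give no polynomial bound on $n_0$. Finite-sample guarantees for deep networks and guarantees for SGD remain open. So does determining which initializations satisfy the hypothesis of Theorem 5.2(1) when $D\ge3$.

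# Supplementary Material

## A Gradient Flow Facts

Let $r=-\ell'(q)=(1+e^q)^{-1}$ and $Q=\mathbb E[rq]$. The following standard facts hold for almost every $t$.

**(F1)** We have $\theta'=\mathbb E[ry\,g(x)]$ for a measurable selection $g(x)\in\partial^\circ_\theta N_\theta(x)$ (Clarke, 1983, Theorem 2.7.2). For two layers and a linear teacher, this gives
$$(w_j\cdot w^*)'=v_j\,\mathbb E[r\sigma_j|x_1|],\tag{1}$$
where $\sigma_j(x)\in[\alpha,1]$ equals $\sigma'(w_j\cdot x)$ whenever $w_j\cdot x\ne0$.

**(F2)** We have $L'=-\|\theta'\|^2$. Indeed, each example's loss obeys the chain rule along absolutely continuous curves (Davis et al., 2020), and this passes to expectations (Bolte et al., 2023). Writing $L_0$ for the initial loss, Cauchy–Schwarz gives $\rho_t\le\rho_0+\sqrt{tL_0}$.

**(F3)** Euler's identity gives $(\|W_l\|^2)'=2Q$ for every trained layer. Hence $\rho\rho'=DQ$, and $\rho^2-D\|W\|^2$ is constant. If $D=2$, each $v_j^2-\|w_j\|^2$ is constant (Du et al., 2018).

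The Clarke subdifferential is the convex hull of limits of gradients. So for a continuous vector field $V$, a bound on $\langle\nabla L,V\rangle$ by a continuous function extends to all of $\partial^\circ L$.

With $q_-=\max\{-q,0\}$, we also use
$$\ell(q)\le r(1+e^{-q}),\qquad\ell(q)\le2r(1+q_-),\qquad\ell(q)\ge\tfrac12e^{-q}\ \text{ for }q\ge0.\tag{2}$$

## B Proof of Theorem 4.1

**Part 1.** Define $U=\log(c_1/L)-d\log(1+\Lambda)$, so that $U(t_0)>0$. Consider any time with $U>0$. Assumption 3.1(b), applied at a minimizer of $q$ with $\varepsilon=1/(1+\Lambda)$, gives
$$L\ge c_0(1+\Lambda)^{-d}\,\ell(q_{\min}+1).$$
Therefore $\ell(q_{\min}+1)\le\frac12e^{-U-d-2}<\ell(1)$. So $q_{\min}>0$, and (2) gives $q_{\min}\ge U+d+1$. Using (2) again,
$$Q\ge q_{\min}\mathbb Er\ge\frac{q_{\min}L}{1+e^{-q_{\min}}}\ge(q_{\min}-1)L\ge(U+d)L.\tag{3}$$

Thus $\rho$ increases strictly, and we may use $z=\log\rho$ as time. Put $\omega=\|\mathrm d\hat\theta/\mathrm dz\|$, so that $\|\theta'\|^2=(\rho')^2(1+\omega^2)$. By (F2), (F3) and (3),
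$$\frac{\mathrm dU}{\mathrm dz}\ge\frac{DQ}{L}(1+\omega^2)-Dd\ge DU(1+\omega^2).$$
Hence $U$ stays positive and $U/\rho^D$ is nondecreasing. Let $\gamma_0$ be its value at $t_0$. Since $U\le q_{\min}\le\kappa\rho^D$, integration gives
$$q_{\min}\ge U\ge\gamma_0\rho^D,\qquad\int\omega^2\,\mathrm dz\le\frac1D\log\frac\kappa{\gamma_0}.\tag{4}$$

If $\rho$ were bounded, $L$ would be bounded away from zero. By (3), so would $(\rho^2)'$, which is impossible. So $\rho\to\infty$ and $L\le e^{-q_{\min}}\to0$.

**Part 2.** Let $\gamma$ be the margin. Fix $T>1$ and set
$$V=\frac{\log T}{\alpha\gamma\|v\|^2}\,vw^{*\top}.$$
Then $y\langle g(x),V\rangle\ge\log T$. By convexity of $\ell$,
$$\tfrac12(\|W-V\|^2)'\le\mathbb E[r(q-\log T)]\le\ell(\log T)-L\le1/T-L.$$
Integrating over $[0,T]$ and using that $L$ is nonincreasing gives $\rho_T=O(\log T)$ and $L(\theta_T)=O(\log^2T/T)$. Definition 4.1 holds for large $T$.

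**Part 3.** Here constants are independent of $m$, and all events have probability tending to one. Let $h_\theta(x)$ be the last hidden layer. Standard Gaussian matrix bounds give, at initialization,
$$\rho\le C\sqrt m,\qquad\|W_l\|_{\rm op}\le C\quad(l\ge2).$$
So for $\|\theta-\theta_0\|\le1$ and $\|x\|\le1$, both $h_\theta(x)$ and $N_\theta(x)$ are $C\sqrt m$-Lipschitz in $x$ and in $\theta$. Given the hidden layers, the initial output is a centered Gaussian of bounded variance. Markov's inequality then gives $L_0\le\log m$.

*The features separate the classes.* For unit vectors $x,x'$, the quantity $h_{\theta_0}(x)\cdot h_{\theta_0}(x')/m$ converges in probability to $\mathcal K(x\cdot x')/d$ (Daniely et al., 2016). Here $\mathcal K$ is the $(D-1)$-fold composition of
$$a\mapsto\frac{\sqrt{1-a^2}+a(\pi-\arccos a)}{\pi}.$$
This function has nonnegative summable Taylor coefficients, which are positive in degree one and in all even degrees. Since $D-1\ge2$, all coefficients of $\mathcal K$ are positive.

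The functions $x\mapsto\mathcal K(x'\cdot x)$ therefore span a dense subspace of the continuous functions on the sphere. Indeed, a signed measure $\mu$ annihilating them has $\iint\mathcal K\,\mathrm d\mu\,\mathrm d\mu=0$, so all its moments vanish.

The classes project to disjoint compact subsets of the sphere. Hence some fixed finite sum $\sum_i\beta_i\mathcal K(\xi_i\cdot\hat x)$, with unit vectors $\xi_i$, separates them strictly. The vector $\sum_i\beta_ih_{\theta_0}(\xi_i)/\sqrt m$ has bounded norm. Its inner product with $h_{\theta_0}(x)/\sqrt m$ converges to $\|x\|/d$ times this sum, uniformly by the Lipschitz bound. So there are a unit vector $\zeta$ and constants $c,\varepsilon_0\in(0,1)$ such that
$$y\,\zeta\cdot h_\theta(x)\ge c\sqrt m\quad\text{on the support, whenever }\|\theta-\theta_0\|\le\varepsilon_0.$$
Inside this ball, the last layer alone gives $\|\theta'\|\ge c\sqrt m\,\mathbb Er$.

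*The loss falls before the flow leaves the ball.* Let $M$ be the maximum of $q_-$ on the support. Assumption 3.1(b) gives
$$\log m\ge L\ge\frac M2\,c_0\Big(\frac{M}{2C\sqrt m}\Big)^d,$$
so $M\le Cm^{d/(2d+2)}\log m$. By (2),
$$\|\theta'\|\ge b_mL,\qquad b_m=c\,m^{1/(2d+2)}/\log m.$$
By (F2), the path length is at most $\log(L_0/L)/b_m$. This is $o(1)$ while $L\ge m^{-Dd}$. Since $L'\le-b_m^2L^2$, the loss reaches $m^{-Dd}$ in finite time, inside the ball. There $(1+\Lambda)^{-d}\ge cm^{-Dd/2}$, so Definition 4.1 holds for large $m$. ∎

## C Proof of Theorem 5.1

Replace $W$ by $W(\Pi+\lambda\Pi^\perp)$ and call the result $\theta^\lambda$. Assumption 3.1(a) gives $L(\theta^\lambda)\le\lambda^{-K}L(\theta)$ for $0<\lambda\le1$, with equality at $\lambda=1$. Taking left derivatives yields
$$\langle\nabla_WL,W\Pi^\perp\rangle\ge-KL$$
wherever $L$ is differentiable. The bound extends to $\partial^\circ L$. By (3) and (4), for almost every $t\ge t_0$,
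$$(\|W\Pi^\perp\|^2)'\le2KL\le\frac{2KQ}{U}\le\frac{2K}{D\gamma_0}\,\rho^{1-D}\rho'.$$
Integration gives the three bounds. The remaining claims follow from (F3) and $\rho\to\infty$. ∎

### C.1 Proof of Corollary 5.2

Let $\hat\theta_{t_i}\to\bar\theta$. Theorem 5.1 gives $\bar W=\bar W\Pi\ne0$. Hence $N_{\bar\theta}(x)=|x_1|N_{\bar\theta}(\pm w^*)$ according to the sign of $x_1$. By (4), $N_{\bar\theta}(w^*)>0>N_{\bar\theta}(-w^*)$.

Fix $l\ge2$, and let $h(\theta,x)$ be the input to layer $l$. Let $\zeta$ be a unit vector orthogonal to both vectors $h(\bar\theta,\pm w^*)$. Then $\zeta\cdot h(\bar\theta,x)=0$ for all $x$.

Fix $M>1$, and consider the interval on which $\rho$ grows from $\rho_{t_i}/M$ to $\rho_{t_i}$. By (4) and Cauchy–Schwarz, $\hat\theta\to\bar\theta$ uniformly on these intervals as $i\to\infty$. On them, (F1) gives
$$\|W_l'\zeta\|\le\rho^{D-1}\,\mathbb E\big[r\,|\zeta\cdot h(\hat\theta,x)|\big]=o(\rho^{D-1}\mathbb Er).$$
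Meanwhile $\rho'=DQ/\rho\ge D\gamma_0\rho^{D-1}\mathbb Er$. Thus $\|W_l(t_i)\zeta\|\le\rho_{t_i}/M+o(\rho_{t_i})$. Since $M$ is arbitrary, $\bar W_l\zeta=0$, and $\bar W_l$ has rank at most two. ∎

## D Lemmas for Teachers without a Margin

Assumption 3.2 holds throughout Sections D–F. Let $\mathbb B$ be the unit ball. Write $\ell$ for the function $x\mapsto\ell(q(x))$, and $\partial_1$ for the derivative along $w^*$. Define
$$F=\mathbb E\big[\ell\,|x_1|(1+\|x\|)\big],\qquad J=\mathbb E\big[|x_1|\,\|\nabla_x\ell\|\big],$$
where the gradient is taken off the hyperplane $x_1=0$. The ratio $F/L$ measures how far from that hyperplane the loss lies.

**Lemma D.1.** *Every network satisfies*
$$L\ge\frac c{1+\Lambda},\qquad cL\le\int_{\mathbb B}\ell\le CL,\qquad F\le C\int_{\mathbb B}|x_1|\,\ell.$$

*Proof.* The density is bounded above and away from zero on $\mathbb B$. Take $x\perp w^*$ with $\|x\|\le1/2$. Whatever the sign of $N_\theta(x)$, we have $q\le1$ on one of the two segments of length $1/(2+2\Lambda)$ leaving $x$ in the directions $\pm w^*$. Integrating over $x$ proves the first bound.

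For $\lambda\ge1$ we have $\ell(\lambda q)\le\lambda\ell(q)$, and $q$ is positively homogeneous in $x$. So the loss at any $x\notin\mathbb B$ is at most $2\|x\|$ times the loss at $a\hat x$, for every $a\in[1/2,1]$. Average over $a$ and integrate in polar coordinates. The radial integrals are at most $C\int_1^\infty\lambda^3\lambda^{-d-4}\lambda^{d-1}\,\mathrm d\lambda<\infty$, which proves the other bounds. ∎

**Lemma D.2.** *At any depth, $\big|(\|W\Pi\|^2)'-2L\big|\le CF$ for almost every $t$.*

*Proof.* Replace $W$ by $W(\lambda\Pi+\Pi^\perp)$ with $\lambda>0$. Rescaling $x_1$ preserves labels, so the new loss is
$$\int\ell(q(x))\,\lambda^{-1}p(\lambda^{-1}\Pi x+\Pi^\perp x)\,\mathrm dx.$$
Assumption 3.2 permits differentiation under the integral. At $\lambda=1$ we obtain
$$\langle\nabla_WL,W\Pi\rangle=-\mathbb E\big[\ell\,(1+x_1\partial_1\log p)\big].$$
The right side is continuous in $\theta$, so the identity holds on all of $\partial^\circ L$. The bound on $\partial_1\log p$ finishes the proof. ∎

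**Lemma D.3.** *If $D\in\{1,2\}$, then $J\le\rho\|\theta'\|$ for almost every $t$.*

*Proof.* Almost everywhere, $\|\nabla_x\ell\|\le r\sum_j|v_j|\sigma_j\|w_j\|$. By (1), $J\le\sum_j\|w_j\|\,|(w_j\cdot w^*)'|$. Apply Cauchy–Schwarz. ∎

**Lemma D.4.** *If $L\le1/e$, then $F\le CL^{1/(2d)}(L+J)$.*

*Proof.* The function $f=|x_1|\ell$ is Lipschitz on $\mathbb B$, since $|x_1|$ vanishes where the label jumps. The Sobolev inequality on $\mathbb B$ gives
$$\|f\|_{d/(d-1)}\le C(\|f\|_1+\|\nabla f\|_1)\le C(L+J).$$
Let $M=2\log(1/L)$ and $G=\{x\in\mathbb B:q\le M\}$. By homogeneity, $G/M\subset\{x\in\mathbb B:q\le1\}$. The latter set has volume at most $CL$, so $G$ has volume at most $CM^dL$. On $\mathbb B\setminus G$ we have $f\le L^2$. Hölder's inequality gives
$$\int_{\mathbb B}f\le CML^{1/d}(L+J)+CL^2.$$
Now apply Lemma D.1. ∎

## E Proof of Theorem 4.2

Suppose $L\downarrow L_\infty>0$. By (F2), $\int\|\theta'\|^2<\infty$ and $\rho=O(\sqrt t)$. So there are times $t_i\to\infty$ at which (F1) holds and $(1+\rho)\|\theta'\|\to0$. Lemma D.3 gives $J\to0$ along them. Let $\ell_i$ be the loss function at time $t_i$.

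On every compact subset of the open halfspaces $H_\pm=\{\pm x_1>0\}$, the functions $\ell_i$ are bounded in $L^1$ and their gradients tend to zero in $L^1$. Apply the Poincaré inequality on an increasing sequence of convex subsets. Along a subsequence, $\ell_i$ converges to a constant on each halfspace, locally in $L^1$ and almost everywhere. Since $q(2x)=2q(x)$, the corresponding limit of $q$ is $0$ or $+\infty$.

Suppose it is $+\infty$ on both halfspaces. Let $\chi\ge0$ be smooth, equal to one on $\mathbb B$ and supported in $2\mathbb B$. Since $\int\partial_1(x_1\chi\ell_i)=0$,
$$\int_{\mathbb B}\ell_i\le CJ+C\int_{2\mathbb B}|x_1|\,\ell_i.$$
Splitting at $|x_1|=\varepsilon$ bounds the last integral by $C\varepsilon L_0+o(1)$ for every $\varepsilon>0$. Lemma D.1 then gives $L\to0$, a contradiction.

So $q\to0$ and $r\to1/2$ almost everywhere on one halfspace, say $H_+$. The other case is symmetric. Fatou's lemma gives $L_\infty\ge\mathbb P(y=1)\log2$, which contradicts condition 1. Moreover, by (1),
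$$\|\theta'\|\ge|v_j|\Big(\tfrac12\mathbb E[\sigma_jx_1\mathbf 1_{H_+}]-o(1)\Big)\quad\text{for every }j.\tag{5}$$

Under condition 2, some $|v_j|$ is bounded away from zero by (F3), and $\sigma_j\ge\alpha$. So (5) contradicts $\|\theta'\|\to0$.

Under condition 3, take the neuron with $v_j>0$. While $v_j>0$, the quantity $w_j\cdot w^*$ is nondecreasing. If $D=2$, we also have $v_j\ge\|w_j\|\ge w_j\cdot w^*$. Hence $v_j$ and $w_j\cdot w^*$ stay bounded away from zero. The continuous function $w\mapsto\mathbb E[\mathbf 1_{w\cdot x>0}\,x_1\mathbf 1_{H_+}]$ has a positive minimum on the hemisphere $\{\|w\|=1,\ w\cdot w^*\ge0\}$. So (5) again gives a contradiction. ∎

## F Proof of Theorem 5.2

Let $s=1+\int_0^tL$, $\tau=\log s$ and $\varphi=\theta/\sqrt s$. A dot denotes differentiation in $\tau$. Put $A=\|W\Pi\|^2$, $B=\|W\Pi^\perp\|^2$, and
$$I(\tau)=\int_0^\tau\frac FL,\qquad Z(\tau)=\int_0^\tau\Big(\tfrac14\|\varphi\|^2+\|\dot\varphi\|^2\Big).$$
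Integrals with upper limit $\tau$ are taken in the variable $\log s$.

**Proposition F.1.** *At any depth and from any initialization, $s\to\infty$ and*
$$L\le Ce^{-Z},\qquad Z\ge\frac{D\tau}2-C-CI,\qquad\int_0^\tau\Big(\frac Bs+\|\dot\varphi\|^2\Big)\le C+CI.\tag{6}$$
*If $F/L\to0$ or $I$ is bounded, then $A/s\to2$.*

*Proof.* By (F2),
$$\log\frac{L_0}L=\int_1^s\Big\|\frac{\mathrm d\theta}{\mathrm ds}\Big\|^2\mathrm ds.$$
If $s$ were bounded, Cauchy–Schwarz and Lemma D.1 would give $\rho\le C+C\sqrt{\log(2+\rho)}$. Then $\rho$ would be bounded and $L\ge c$, making $s$ unbounded. So $s\to\infty$.

We use the substitution from the classical proof of Hardy's inequality. Since $\mathrm d\theta/\mathrm ds=s^{-1/2}(\varphi/2+\dot\varphi)$, expanding the square gives
$$\log\frac{L_0}L=Z+\tfrac12\big(\|\varphi\|^2-\rho_0^2\big).$$
This proves $L\le Ce^{-Z}$. Lemma D.1 bounds the left side by $C+D\tau/2+D\log(1+\|\varphi\|)$. As $D\log(1+a)-a^2/2$ is bounded above for $a\ge0$,
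$$Z\le D\tau/2+C.\tag{7}$$

Next let $\Phi=\int_0^tF\,\mathrm dt$. Lemma D.2 gives $|A-2s|\le C+C\Phi$. By (F3), $\rho^2=D(A+B)+\text{const}$. Hence
$$\tfrac14\|\varphi\|^2\ge\frac D2+\frac{DB}{4s}-C\,\frac{1+\Phi}s.$$
Changing variables in $\Phi$ gives
$$\frac\Phi s=\int_0^\tau e^{\tau_1-\tau}\,\frac FL(\tau_1)\,\mathrm d\tau_1,\tag{8}$$
so $\int_0^\tau\Phi/s\le I$. Therefore
$$Z\ge\frac{D\tau}2+\int_0^\tau\Big(\frac{DB}{4s}+\|\dot\varphi\|^2\Big)-C-CI.$$
Together with (7), this proves (6). Under either of the final hypotheses, (8) tends to zero, so $A/s\to2$. ∎

**Part 1.** We first show that $\rho\to\infty$. Fix $M>0$ and put $\tilde q=yN_{\hat\theta}(x)$. Whenever $\rho\le M$,
$$\frac Q{\rho^D}\ge\mathbb E\,\frac{\max\{\tilde q,0\}}{1+e^{\kappa M^D\|x\|}}-\mathbb E\,\tilde q_-.$$
The right side is continuous in $\hat\theta$ and positive on the compact set of limit points. So at large times, $\rho'\ge c\rho^{D-1}$ whenever $\rho\le M$. Thus $\rho$ eventually stays at or above $M$.

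Now fix $\varepsilon>0$. By compactness and homogeneity, there is $\mu>0$ such that, at large times, $q\ge\mu\rho^D|x_1|$ whenever $|x_1|\ge\varepsilon\|x\|$. Splitting $\mathbb B$ along this cone and using Lemma D.1,
$$F\le C\varepsilon L+C\int_{\mathbb B}|x_1|e^{-\mu\rho^D|x_1|}\le C\varepsilon L+C(\mu\rho^D)^{-2},$$
where $C$ does not depend on $\varepsilon$. Since $L\ge c/(1+\Lambda)$, we get $F/L\to0$.

Proposition F.1 now gives $A/s\to2$ and $\int_0^\tau B/s=o(\tau)$. Hence $\liminf B/A=0$. Finally, $\|W\|^2/\rho^2\to1/D$, so the first layer of any limit is nonzero.

**Part 2.** By Lemma D.3,
$$\frac JL\le\rho\Big\|\frac{\mathrm d\theta}{\mathrm ds}\Big\|=\|\varphi\|\,\|\varphi/2+\dot\varphi\|\le3\dot Z.$$
At large times, Lemma D.4 therefore gives
$$F/L\le CL^{1/(2d)}+CL^{1/(2d)}\dot Z.$$
The second term is integrable in $\tau$, because $L\le Ce^{-Z}$. The first tends to zero, so $I=o(\tau)$. By (6), $Z\ge D\tau/2-o(\tau)$. So the first term is integrable too, and $I$ is bounded.

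By (6) again, $W\Pi^\perp/\sqrt s$ and its $\tau$-derivative are square integrable on $[0,\infty)$. Thus $B/s$ is integrable and has an integrable derivative, so $B/s\to0$. Since $A/s\to2$, we conclude that $B/A\to0$.

If $D=1$ and $\alpha>0$, then $L\to0$ by Theorem 4.2. Let $H=\int_0^t\mathbb E[r|x_1|]\,\mathrm dt$. By (1),
$$\operatorname{sign}(v_j)\,w_j\cdot w^*\ge\alpha|v_j|H-C,\qquad\|W\Pi\|\le\|v\|H+C.\tag{9}$$
So if $v_j\ne0$, then eventually $\operatorname{sign}(v_j)\,w_j\cdot w^*\ge c\sqrt A$, while $\|\Pi^\perp w_j\|=o(\sqrt A)$. ∎

## G Proof of Theorem 6.1

**The agreement cone.** Let $\mathcal P$ be the open cone of matrices $W$ with $yv_j\,w_j\cdot x>0$ for all $j$ and all $(x,y)$ in the support. On $\mathcal P$ we have $q=\langle W,\psi(x,y)\rangle$, where row $j$ of $\psi$ is $yv_j\sigma'(yv_j)x$. For every $W$, define
$$\Gamma(W)=\min_{\text{support}}\langle W,\psi\rangle.$$

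Every $\psi$ satisfies $v_j\,\psi_j\cdot w^*\ge\alpha v_0^2\gamma>0$. So the convex hull of these matrices has a nonzero point of minimum norm. Its normalization $W^*$ is the unique maximizer of $\Gamma$ on the unit ball, with value $\gamma^*>0$. Each row satisfies $v_j\,W^*_j\cdot w^*>0$.

By Assumption 3.1(a), the support is closed under $x\mapsto\Pi x$. Hence $\Gamma(W\Pi)\ge\Gamma(W)$, and uniqueness gives $W^*=W^*\Pi$. Therefore $W^*\in\mathcal P$. By compactness, we can fix $0<\varepsilon<\gamma^*/4$ such that
$$\mathcal C=\{W\ne0:\Gamma(W)\ge(\gamma^*-3\varepsilon)\|W\|\}\subset\mathcal P.$$

Inside $\mathcal P$ we have $\rho'>0$ and $\|W'\|\ge\langle W',W^*\rangle\ge\gamma^*\mathbb Er$. By (F2) and (2),
$$\Big(\log\frac1L\Big)'\ge\frac{\gamma^*}{1+e^{-\Gamma(W)}}\,\rho'.\tag{10}$$
The same statements hold for the empirical flow and $L_S$.

**An invariant region.** By Assumption 3.1(b), a finite net and the law of large numbers, there is $c_\varepsilon>0$ such that the following has probability tending to one:

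(∗) Every support point is within distance $\varepsilon/\kappa$ of at least $c_\varepsilon n$ sample points with the same label.

Under (∗), we have $L_S\ge c_\varepsilon\ell(\Gamma(W)+\varepsilon\rho)$ on $\mathcal P$. Define the open set
$$\mathcal T_S=\{W\in\mathcal P:\rho>\rho_*,\ \log(1/L_S)>(\gamma^*-\varepsilon)\rho\}.$$
By (2), we can choose $\rho_*$, independently of $S$, so that $\mathcal T_S\subset\mathcal C$ and $\gamma^*/(1+e^{-\Gamma})\ge\gamma^*-\varepsilon$ on $\mathcal T_S$.

While the empirical flow is in $\mathcal T_S$, both $\rho$ and $\log(1/L_S)-(\gamma^*-\varepsilon)\rho$ are nondecreasing, by (10). At a first exit time, both strict inequalities would still hold, and $W$ would lie in $\mathcal C\subset\mathcal P$. So there is no exit.

**The flow enters this region.** Consider first a population flow. Theorems 4.1(2) and 5.1 give $\|W\Pi^\perp\|=O(\sqrt\rho)$. The bounds (9) use only (1), so they apply here and give $\operatorname{sign}(v_j)\,w_j\cdot w^*\ge c\rho$ at large times. Hence the flow eventually stays in $\mathcal P$, with $\Gamma\to\infty$. By (10), $\liminf\log(1/L)/\rho\ge\gamma^*$. So at some finite time it satisfies the conditions defining $\mathcal T_S$, with $L$ in place of $L_S$.

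We claim that for some integer $i$ the following holds. If $S$ satisfies (∗) and $L_S-L$ is $(1/i)$-Lipschitz on the ball of radius $i$, then every empirical flow with initial norm at most $R$ enters $\mathcal T_S$.

Otherwise, choose a violating sample $S_i$ and flow for each $i$. These flows have speed at most $\kappa$, so a subsequence converges locally uniformly. On bounded time intervals, their velocities lie within $1/i$ of $-\partial^\circ L$ for large $i$. This map is upper semicontinuous with compact convex values, so the limit is a population flow (Aubin & Cellina, 1984, Section 1.4). Also $L_{S_i}\to L$ locally uniformly, since the losses agree at zero. By the previous paragraph, the chosen flows enter $\mathcal T_{S_i}$ for large $i$, a contradiction.

For this fixed $i$, the Lipschitz condition has probability tending to one. Indeed, at almost every $W$, row $j$ of $\nabla(L_S-L)$ is the deviation of the empirical mean of $-ryv_j\sigma'(w_j\cdot x)x$ from its expectation. The factor $r$ is uniformly Lipschitz in $W$, and $\sigma'(w_j\cdot x)$ is an affine function of a halfspace indicator. A finite net for the first factor and the VC uniform law of large numbers for the second give uniform convergence.

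**The limit.** The flow stays in $\mathcal C$, whose unit-norm elements form a compact subset of $\mathcal P$. So it stays in $\mathrm{PAR}(\beta)$ for some $\beta>0$. Moreover $\rho\to\infty$, because $Q$ is bounded away from zero on bounded subsets of $\mathcal T_S$.

Define $\Gamma_S$ and $\gamma_S^*$ by minimizing over $S$ in place of the support. The derivation of (10) applies with $\gamma_S^*$ and gives $\liminf\log(1/L_S)/\rho\ge\gamma_S^*$. By (2), $\Gamma_S\ge\log(1/L_S)-\log(2n)$. Hence $\hat W_t$ converges to the unique maximizer of $\Gamma_S$ on the unit ball.

By uniqueness, this maximizer is invariant under permuting neurons of the same sign. It thus has the form $(w,\dots,w,u,\dots,u)$ and, up to scale, solves the stated program. Its output is a positive multiple of $\sigma(w\cdot x)-\sigma(u\cdot x)$. Since $\sigma$ is strictly increasing, this has the sign of $(w-u)\cdot x$. ∎
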